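\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}_d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Quasi-Convexity of $\alpha$-loss in the Logistic Model: Oracle Inequality, Thresholds, and Spurious Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the landscape of $\alpha$-loss in the logistic model for $\alpha\in[1,\infty]$. The main result of Sypherd \textit{et al.} carries strictly local quasi-convexity (SLQC) of the $\alpha$-risk across a short interval of $\alpha$, assuming a lower bound on the gradient. We remove this assumption and give explicit SLQC parameters for every $\alpha\in[1,\infty]$ and every distribution. They follow from a first-order oracle inequality whose two constants are optimal. In particular, when the model attains the Bayes $\alpha$-risk, SLQC holds at every accuracy $\epsilon$. We then determine the worst-case parameters up to absolute constants. With features in $[0,1]^d$ and parameters of norm at most $r$, the $\alpha$-risk is $(\epsilon,\kappa)$-SLQC about its minimizers for all distributions precisely when $\alpha-1\lesssim\epsilon/(r\sqrt d)$ and $\kappa\gtrsim 1/r+\sqrt{\epsilon d}$. This holds for $d\ge2$, $r\sqrt d\ge1$, and small $\epsilon$ that is not exponentially small in $r\sqrt d$. The range certified previously was at most of order $\epsilon/(r^2d)$. Finally, spurious local minima can occur if and only if $\alpha>(1-e^{-r\sqrt d})^{-1}$.
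\end{abstract}

\section{Introduction}

Choosing a loss function for classification involves a trade-off between robustness and ease of optimization. A convex loss has no spurious minima, but it gives large weight to badly misclassified examples. A bounded loss limits their influence, but it may trap a gradient method. The family of $\alpha$-losses, which originates in information-theoretic privacy~\cite{liao}, puts this trade-off under the control of one parameter: in the logistic model, $\alpha=1$ is the logistic loss and $\alpha=\infty$ is the sigmoid loss.

Sypherd \textit{et al.}~\cite{source} asked how far $\alpha$ can be increased before the landscape ceases to be tractable. They measured tractability by strictly local quasi-convexity (SLQC)~\cite{hazan}, which guarantees that normalized gradient descent (NGD) reaches a given accuracy $\epsilon$. Their main result~\cite[Theorem~4]{source} is perturbative. It assumes SLQC at some $\alpha_0$, together with a lower bound on the gradient for all larger values of the parameter, and it concludes SLQC on an interval to the right of $\alpha_0$. This interval shrinks to a point as $\epsilon\to0$ with $\kappa$ fixed, and no converse is given.

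In this paper we work directly at the target value of $\alpha$. We show that: 1)~for a given distribution, SLQC holds for every $\alpha$ down to an accuracy proportional to the approximation error of the model; 2)~over all distributions, the range of $\alpha$ and the SLQC parameters can be identified up to absolute constants.

\subsection{Related Work}

The SLQC analysis of $\alpha$-loss began in~\cite{landscape} and was refined by bootstrapping in~\cite{source}. To our knowledge, the latter remains the strongest such result. Later work on linear models bounds the gradient of the $\alpha$-risk under label noise, assuming large margins or a skew-symmetric distribution~\cite{givingup}. For $\alpha\ge1$, $\alpha$-loss coincides with the generalized cross entropy of Zhang and Sabuncu~\cite{gce}. Bondugula \textit{et al.}~\cite{mgce} recently avoided its non-convexity by replacing the link function. We keep the sigmoid link and quantify the non-convexity.

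More is known for generalized linear models under the square loss. Auer \textit{et al.}~\cite{auer} showed that a single neuron can have many local minima. In contrast, the well-specified problem has a benign landscape~\cite{hazan,mei,foster}. Under misspecification, Frei \textit{et al.}~\cite{fcg} showed that gradient descent attains a multiple of the optimal risk for strictly increasing activations.

Our Theorem~\ref{thm:oracle} has the form that Frei and Gu call proxy convexity~\cite{proxy}. When the approximation error vanishes, it reduces to the weak quasi-convexity of Hardt \textit{et al.}~\cite{hardt}. What is new is that $\alpha$-loss satisfies such an inequality relative to its Bayes risk, and the identification of the best constants. We also use the self-bounding property of smooth non-negative functions, as in Srebro \textit{et al.}~\cite{srebro}.

\subsection{Contributions}

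Let $B=r\sqrt d$, the largest possible margin. Our contributions are as follows.
\begin{itemize}
\item We prove a first-order oracle inequality for the $\alpha$-risk with optimal constants (Theorem~\ref{thm:oracle}). It gives SLQC parameters on the whole parameter ball for every $\alpha\in[1,\infty]$, with no assumption on the gradient or the distribution (Theorem~\ref{thm:slqc}). For a well-specified model, every accuracy is reached (Corollary~\ref{cor:well}).
\item We give matching upper and lower bounds on the distribution-free SLQC parameters (Theorem~\ref{thm:worst} and Corollary~\ref{cor:zone}). The correct range is $\alpha-1\asymp\epsilon/B$, whereas~\cite{source} certifies at most $O(\epsilon/B^2)$. The bound on the number of NGD iterations improves from $O(B^2/\epsilon^2)$ to $O(1/\epsilon^2+B^2/\epsilon)$.
\item We find the exact value of $\alpha$ beyond which spurious local minima can occur, in every dimension (Proposition~\ref{prop:onset}).
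\end{itemize}
Proofs are collected in the Appendix.

\section{Preliminaries}

\subsection{$\alpha$-loss in the Logistic Model}

We adopt the setting of~\cite{source}. The pair $(X,Y)\in[0,1]^d\times\{-1,+1\}$ has an arbitrary distribution, which may be an empirical one, and $\eta(x)=\mathbb P[Y=1|X=x]$. We write $\Ball(\theta_0,\rho)$ for the closed Euclidean ball, $\Ball(r)=\Ball(0,r)$ for the parameter space, and $\one$ for the all-ones vector. Throughout,
\[
B=r\sqrt d,\qquad \gamma=1-\frac1\alpha\in[0,1],\qquad \sigma(z)=\frac1{1+e^{-z}},\qquad S(z)=\log(1+e^z).
\]
The margin-based $\alpha$-loss and the $\alpha$-risk are
\[
\ell(z)=\frac{1-\sigma(z)^\gamma}{\gamma}=\int_0^{S(-z)}e^{-\gamma s}\,ds,\qquad R_\alpha(\theta)=\E\,\ell(Y\ip{\theta}{X}),
\]
where the integral also covers $\gamma=0$. Differentiation gives $\ell'=-w$ and $\ell''=wk$, with
\begin{equation}\label{eq:wk}
w(z)=\sigma(z)^\gamma\sigma(-z),\qquad k(z)=\sigma(z)-\gamma\sigma(-z)=\frac{e^z-\gamma}{1+e^z}.
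\end{equation}
We will use the elementary bounds
\begin{equation}\label{eq:basic}
\ell(0)\le\log2,\qquad 0<w(z)\le\sigma(-z),\qquad \ell''\le\tfrac14,\qquad w>\tfrac3{16}\ \text{on }[-1,1].
\end{equation}
The last one follows from $w(z)\ge\sigma(z)\sigma(-z)$.

Let $C_\eta(z)=\eta\ell(z)+(1-\eta)\ell(-z)$ be the conditional risk. The Bayes $\alpha$-risk $R_\alpha^*=\E[\inf_zC_{\eta(X)}(z)]$ is a function of the Arimoto conditional entropy~\cite{liao,source}. We denote the excess over it by
\[
A_\alpha(\theta)=R_\alpha(\theta)-R_\alpha^*\ge0.
\]
At a minimizer of $R_\alpha$ over $\Ball(r)$, this is the approximation error of the model, which is at most $R_\alpha(0)\le\log2$.

\subsection{Strictly Local Quasi-Convexity}

\begin{definition}[\cite{hazan}, in the pointwise form of \cite{source}]
Let $\epsilon,\kappa>0$. A differentiable $f:\mathbb R^d\to\mathbb R$ is $(\epsilon,\kappa,\theta_0)$-SLQC at $\theta$ if one of the following holds:
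\begin{enumerate}
\item $f(\theta)-f(\theta_0)\le\epsilon$;
\item $\nabla f(\theta)\ne0$ and $\ip{\nabla f(\theta)}{\theta-\theta'}\ge0$ for all $\theta'\in\Ball(\theta_0,\epsilon/\kappa)$.
\end{enumerate}
\end{definition}
Minimizing over $\theta'$ shows that Condition~2 is equivalent to
\begin{equation}\label{eq:angle}
\ip{\nabla f(\theta)}{\theta-\theta_0}\ge\frac\epsilon\kappa\|\nabla f(\theta)\|>0;
\end{equation}
cf.~\cite[Lemma~1]{source}. In particular, it fails whenever $\|\theta-\theta_0\|<\epsilon/\kappa$.

Suppose that $\theta_0\in\Ball(r)$ and that SLQC holds throughout $\Ball(r)$. By~\eqref{eq:angle}, each step of projected NGD with step size $\epsilon/\kappa$ decreases $\|\theta-\theta_0\|^2$ by at least $(\epsilon/\kappa)^2$ until Condition~1 is met. Hence at most $4r^2\kappa^2/\epsilon^2$ steps are needed. This is the argument of~\cite[Theorem~4.1]{hazan}.

For comparison, we recall~\cite[Theorem~4]{source}. Put
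\[
L_d(\theta)=\tfrac12S(\|\theta\|\sqrt d)^2,\qquad J_d(\theta)=\sqrt d\,\sigma(\|\theta\|\sqrt d)\,S(\|\theta\|\sqrt d).
\]
That theorem assumes that $R_{\alpha_0}$ is $(\epsilon_0,\kappa_0,\theta_0)$-SLQC at $\theta$, and that $\|\nabla R_{\alpha'}(\theta)\|>g_\theta>0$ for all $\alpha'\ge\alpha_0$. For $\lambda\in(0,1)$, it asserts SLQC at $\theta$ for
\begin{equation}\label{eq:old}
\alpha_\lambda=\alpha_0+\lambda\frac{\alpha_0^2g_\theta}{J_d(\theta)(1+2r\kappa_0/\epsilon_0)},
\end{equation}
with an accuracy $\epsilon_\lambda>\epsilon_0$ and with $\epsilon_\lambda/\kappa_\lambda>(1-\lambda)\epsilon_0/\kappa_0$.

\section{Optimization Guarantees for Every $\alpha$}

In this section the distribution is fixed. We first state the oracle inequality, then derive SLQC parameters from it, and finally describe how these parameters change with $\alpha$.

\subsection{An Oracle Inequality for the $\alpha$-risk}

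Let $\Lambda(t)=(e^t-1)/t$, with $\Lambda(0)=1$.

\begin{theorem}\label{thm:oracle}
Let $\alpha\in[1,\infty]$ and $\theta,\theta_0\in\mathbb R^d$. Suppose that $|\ip\theta X|\le M$ and $|\ip{\theta_0}X|\le M$ almost surely, and put $K=\gamma\log(1+e^M)$. Then
\begin{equation}\label{eq:oracle}
A_\alpha(\theta)\le e^KA_\alpha(\theta_0)+\Lambda(K)\,\ip{\nabla R_\alpha(\theta)}{\theta-\theta_0}.
\end{equation}
For each $K>0$, both constants are optimal over the instances with that value of $K$: neither can be decreased, even if the other is increased.
\end{theorem}

For $\theta,\theta_0\in\Ball(r)$ one may always take $M=B$. The inner product in~\eqref{eq:oracle} is non-positive at every first-order critical point of $R_\alpha$ on $\Ball(r)$, including those on the boundary. Thus the excess risk of each such point is at most $e^K$ times the approximation error. At $\alpha=1$ we have $K=0$, and~\eqref{eq:oracle} expresses the convexity of logistic regression.

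\subsection{SLQC Parameters of the $\alpha$-risk}

The next result is our unconditional counterpart of~\cite[Theorem~4]{source}.

\begin{theorem}\label{thm:slqc}
In the setting of Theorem~\ref{thm:oracle}, let $\epsilon_\alpha=(e^K-1)A_\alpha(\theta_0)$. For every $\epsilon>\epsilon_\alpha$, the risk $R_\alpha$ is $(\epsilon,\kappa,\theta_0)$-SLQC at $\theta$ with
\begin{equation}\label{eq:radius}
\frac\epsilon\kappa=\frac{\epsilon-\epsilon_\alpha}{\Lambda(K)\sqrt{d\,\min\{1,(\epsilon+A_\alpha(\theta_0))/2\}}}.
\end{equation}
With $M=B$, this holds simultaneously for all $\theta,\theta_0\in\Ball(r)$. For each $K>0$, the factor $e^K-1$ in $\epsilon_\alpha$ cannot be decreased, whatever the value of $\kappa$.
\end{theorem}

The threshold $\epsilon_\alpha$ is the product of a term that measures non-convexity and a term that measures misspecification. It vanishes when either term does. For instance, it vanishes if $\theta_0$ attains the Bayes $\alpha$-risk. This is the assumption under which~\cite[Theorem~6]{source} proves the consistency of global empirical minimizers, and we find that it also makes the population risk optimizable by NGD.

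\subsection{Evolution in $\alpha$}

The optimal classification function for $\alpha$-loss is $\alpha$ times the log-odds~\cite[Theorem~1]{source}. It is therefore natural to rescale the reference point as $\alpha$ grows.

\begin{prop}\label{prop:mono}
For every $\theta\in\mathbb R^d$, the map $\alpha\mapsto A_\alpha(\alpha\theta)/\alpha$ is non-increasing on $[1,\infty)$.
\end{prop}

The quantity $A_1(\theta)$ is the expected Kullback--Leibler divergence between the Bernoulli laws with parameters $\eta(X)$ and $\sigma(\ip\theta X)$. Thus, by Theorem~\ref{thm:slqc} and Proposition~\ref{prop:mono}, the fit of ordinary logistic regression controls the landscape at every finite $\alpha$.

\begin{corollary}\label{cor:well}
Let $\alpha\in[1,\infty)$, $\alpha\|\theta_1\|\le r$, and $K=\gamma\log(1+e^B)$. For every $\epsilon>\alpha(e^K-1)A_1(\theta_1)$, the risk $R_\alpha$ is $(\epsilon,\kappa,\alpha\theta_1)$-SLQC throughout $\Ball(r)$, with $\kappa$ given by~\eqref{eq:radius}. If $\eta(x)=\sigma(\ip{\theta_1}x)$, then this holds for every $\epsilon>0$ with $\kappa=\Lambda(K)\sqrt{d\epsilon/2}$, and projected NGD reaches accuracy $\epsilon$ within $2\Lambda(K)^2B^2/\epsilon$ steps.
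\end{corollary}

When the only available information is SLQC at a single point, as in~\cite{source}, the lower bound on the gradient for $\alpha'>\alpha_0$ can also be dropped.

\begin{prop}\label{prop:local}
Let $1\le\alpha_0\le\alpha\le\infty$, $\lambda\in(0,1)$, and $\theta,\theta_0\in\Ball(r)$. Suppose that $R_{\alpha_0}$ is $(\epsilon_0,\kappa_0,\theta_0)$-SLQC at $\theta$ and that
\[
\frac1{\alpha_0}-\frac1\alpha\le\frac{\lambda\|\nabla R_{\alpha_0}(\theta)\|}{J_d(\theta)(1+2r\kappa_0/\epsilon_0)}.
\]
Then $R_\alpha$ is $(\epsilon,\kappa,\theta_0)$-SLQC at $\theta$ with $\epsilon=\epsilon_0+L_d(\theta_0)(1/\alpha_0-1/\alpha)$, for some $\kappa$ such that $\epsilon/\kappa>(1-\lambda)\epsilon_0/\kappa_0$.
\end{prop}

This range contains~\eqref{eq:old}. The proof tightens the one-step argument of~\cite[Theorem~3]{source} and needs no bootstrapping. Our accuracy differs from the expression for $\epsilon_\lambda$ in the arXiv version of~\cite{source}, which equals $\epsilon_0+O(\lambda^2)$. An example following the proof shows that a term of first order in $\lambda$ is necessary.

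\section{Sharp Distribution-Free SLQC Parameters}

We now ask which parameters are valid for all distributions at once. As in the convergence guarantee for NGD, the reference point is a minimizer.

\begin{definition}
Given $\alpha$, $r$ and $d$, a pair $(\epsilon,\kappa)$ of positive numbers is \emph{admissible} if, for every distribution of $(X,Y)$ and every minimizer $\theta^*$ of $R_\alpha$ over $\Ball(r)$, the risk $R_\alpha$ is $(\epsilon,\kappa,\theta^*)$-SLQC at every $\theta\in\Ball(r)$.
\end{definition}

\subsection{The Onset of Spurious Minima}

As noted in~\cite{source}, $\ell$ is concave to the left of $\log\gamma$. The next result shows that spurious minima can appear as soon as a margin can enter this region.

\begin{prop}\label{prop:onset}
Let $d\ge1$ and $r>0$. If $1\le\alpha\le(1-e^{-B})^{-1}$, then $R_\alpha$ is convex on $\Ball(r)$ for every distribution. If $\alpha>(1-e^{-B})^{-1}$, then there is a two-point distribution for which $R_\alpha$ has a local minimizer in the interior of $\Ball(r)$ that is not a minimizer over $\Ball(r)$.
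\end{prop}

In comparison, \cite[Corollary~2]{source} gives convexity for $\alpha\le(e^{2B}-e^B)^{-1}$, a bound that exceeds $1$ only when $B<\operatorname{arcsinh}(1/2)\approx0.48$.

\subsection{Matching Upper and Lower Bounds}

To measure how bad these minima can be, define
\[
a=\log\frac1\gamma,\qquad b=\max\{B-a,0\},\qquad \Phi=\frac{\gamma\,b^3}{(1+b)(1+B)},\qquad \kappa_*=\sqrt d\left(\frac1{1+B}+\sqrt\epsilon\right),
\]
with $b=\Phi=0$ when $\alpha=1$. Here $b$ is the length of the part of $[-B,B]$ on which $\ell$ is concave.

\begin{theorem}\label{thm:worst}
Let $\alpha\in[1,\infty]$, $r>0$, and $d\ge1$.
\begin{enumerate}
\item[(a)] If $0<\epsilon\le1$, $\epsilon\ge250\,\Phi$, and $\kappa\ge8\kappa_*$, then $(\epsilon,\kappa)$ is admissible.
\item[(b)] If $b\ge4B/(3d)$, then there are a three-point distribution and $\hat\theta\in\Ball(r)$ such that
\[
\nabla R_\alpha(\hat\theta)=0\qquad\text{and}\qquad R_\alpha(\hat\theta)-\min_{\Ball(r)}R_\alpha\ge\frac{\min\{\Phi,1\}}{11000}.
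\]
Hence no pair with $\epsilon<\min\{\Phi,1\}/11000$ is admissible. If also $b\ge20$ and $\gamma B\le1/8$, then $\hat\theta$ is a local minimizer.
\item[(c)] If $\alpha\le2$, $B\ge1$, $\epsilon\le1/64$, and $\kappa<\kappa_*/14$, then $(\epsilon,\kappa)$ is not admissible.
\end{enumerate}
\end{theorem}

We have not optimized the numerical constants. Parts~(a) and~(b) show that the best distribution-free accuracy has order $\Phi$, until $\Phi$ reaches a constant. Accuracies above $\log2$ are of no interest for optimization, since $\theta=0$ achieves them. In the window $0<b<4B/(3d)$, Proposition~\ref{prop:onset} shows that the best accuracy is positive, but we do not determine its order.

When $B\ge1$ and $b\ge B/2$, the quantity $\Phi$ has order $\gamma B$. The theorem then takes a simple form.

\begin{corollary}\label{cor:zone}
There are absolute constants $c,C>0$ with the following property. Let $\alpha\in[1,\infty]$, $d\ge2$, $B\ge1$, and $Be^{-B/3}\le\epsilon\le c$. Then $(\epsilon,\kappa)$ is
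\begin{align*}
&\text{admissible if}&&\alpha-1\le c\,\epsilon/B\quad\text{and}\quad\kappa\ge C\,(1/r+\sqrt{\epsilon d}),\\
&\text{not admissible if}&&\alpha-1\ge C\epsilon/B\quad\text{or}\quad\kappa\le c\,(1/r+\sqrt{\epsilon d}).
\end{align*}
\end{corollary}

We make three comments. The first concerns the range of $\alpha$. Start~\eqref{eq:old} from $\alpha_0=1$ with $\kappa_0=\sqrt d\,\sigma(B)$, the value supplied by~\cite[Proposition~5]{source}. At a point with $\|\theta\|=r$ we have $J_d(\theta)\ge\sqrt dB/2$, and always $g_\theta\le\sqrt d$. Therefore
\[
\alpha_\lambda-1\le\frac{2g_\theta\epsilon_0}{\sqrt d\,B^2}\le\frac{2\epsilon_0}{B^2}.
\]
If $g_\theta$ has order $\epsilon_0/r$, which is what convexity guarantees at $\alpha=1$, the range is only $O(\epsilon_0^2/B^3)$. Corollary~\ref{cor:zone} thus gains a factor of order at least $B$. For fixed $r$ and $\epsilon$, the true range decays as $1/\sqrt d$, rather than as the $1/d$ obtained in~\cite{source}.

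The second comment concerns complexity. With $\kappa=8\kappa_*$, projected NGD needs at most $512(1/\epsilon^2+B^2/\epsilon)$ steps. The value $\kappa_0$ above gives a bound of order $B^2/\epsilon^2$, already at $\alpha=1$.

The third concerns the ``Goldilocks zone'' $\alpha\in[0.8,8]$ observed experimentally in~\cite{source}. By Theorem~\ref{thm:worst}(b), a fixed $\alpha>1$ admits stationary points of constant suboptimality once $d\ge2$ and $B$ is large. An SLQC guarantee of high accuracy across that zone must therefore use some property of the distribution. Theorem~\ref{thm:slqc} shows that an approximation error small compared with $e^{-K}$ suffices.

\section{Conclusions}

We obtained SLQC parameters for the $\alpha$-risk for all $\alpha\in[1,\infty]$, without assumptions on the gradient. For a given distribution, the guaranteed accuracy is $e^K-1$ times the approximation error, and this factor is optimal. Over all distributions, accuracy $\epsilon$ permits $\alpha-1$ of order $\epsilon/(r\sqrt d)$ and no more, in the regime of Corollary~\ref{cor:zone}. It would be interesting to know whether Theorem~\ref{thm:oracle} extends to the multiclass softmax model, and for which feature distributions its exponential dependence on $K$ can be avoided.

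\appendix

\subsection{Optimization Guarantees for Every $\alpha$}

For $\eta\in[0,1]$, let $q_\eta(z)=C_\eta(z)-\inf C_\eta\ge0$. Then
\begin{equation}\label{eq:cond}
A_\alpha(\theta)=\E\,q_{\eta(X)}(\ip\theta X),\qquad\nabla R_\alpha(\theta)=\E\big[q'_{\eta(X)}(\ip\theta X)X\big].
\end{equation}
Since $w(z)/w(-z)=e^{-z/\alpha}$, the derivative factors as
\begin{equation}\label{eq:factor}
q_\eta'(z)=w(-z)\psi(z),\qquad\psi(z)=1-\eta-\eta e^{-z/\alpha},
\end{equation}
and $\psi$ is non-decreasing.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By~\eqref{eq:cond}, it suffices to show that, for $q=q_\eta$ and all $u,v\in[-M,M]$,
\begin{equation}\label{eq:scalar}
q(u)\le e^Kq(v)+\Lambda(K)q'(u)(u-v).
\end{equation}
This inequality is invariant under $(\eta,u,v)\mapsto(1-\eta,-u,-v)$, which reverses the sign of $q'(u)$. We may therefore assume that $q'(u)\ge0$, that is, $\psi(u)\ge0$.

Put $t=\gamma(S(u)-S(v))\in[-K,K]$. Recall that $\ell(-z)=\int_0^{S(z)}e^{-\gamma s}ds$ and $w(-z)=e^{-\gamma S(z)}S'(z)$. The convexity of $S$ gives
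\[
\ell(-u)-\ell(-v)=\Lambda(t)e^{-\gamma S(u)}\big(S(u)-S(v)\big)\le\Lambda(t)\,w(-u)(u-v).
\]
Since $\psi$ is non-decreasing, for either order of $u$ and $v$ we obtain
\begin{equation}\label{eq:key}
q(u)-q(v)=\int_v^u\psi(z)w(-z)\,dz\le\psi(u)\big(\ell(-u)-\ell(-v)\big)\le\Lambda(t)q'(u)(u-v).
\end{equation}
The function $\Lambda$ is increasing, so $e^{-K}\Lambda(K)=\Lambda(-K)\le\Lambda(t)\le\Lambda(K)$.

\noindent\textbf{Case 1:} $u\ge v$. Then~\eqref{eq:key} gives $q(u)\le q(v)+\Lambda(K)q'(u)(u-v)$, and~\eqref{eq:scalar} follows from $q(v)\ge0$.

\noindent\textbf{Case 2:} $u<v$. Then $q'(u)(u-v)\le0$, so~\eqref{eq:key} gives $q(u)\le q(v)+e^{-K}\Lambda(K)q'(u)(u-v)$. Multiplying by $e^K$ and using $q(u)\ge0$ yields~\eqref{eq:scalar}.

\noindent\textbf{Optimality.} Fix $K>0$, let $M\to\infty$, and set $\gamma=K/S(M)$ and $n=\sqrt M$. Then
\[
\gamma\ell(-M)=1-e^{-K},\qquad\gamma\ell(-n)\to0,\qquad w(-M)\to e^{-K},\qquad w(-n)\to1.
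\]
In both examples below $Y\equiv-1$, so that $R_\alpha^*=0$.

First, let $X$ equal $(1,0)$ or $(0,1)$ with probabilities $p_1,p_2$, where $p_1/p_2=w(-n)/w(-M)$. Take $\theta=(M,n)$ and $\theta_0=(n,M)$. The gradient at $\theta$ is parallel to $(1,1)$, so
\begin{equation}\label{eq:tight}
\ip{\nabla R_\alpha(\theta)}{\theta-\theta_0}=0,\qquad\frac{A_\alpha(\theta)}{A_\alpha(\theta_0)}=\frac{p_1\ell(-M)+p_2\ell(-n)}{p_1\ell(-n)+p_2\ell(-M)}\to e^K.
\end{equation}
Thus $e^K$ cannot be decreased.

Second, let $d=1$, $X\equiv1$, $\theta=M$, and $\theta_0=0$. Then $\gamma A_\alpha(\theta)=1-e^{-K}$ and $\gamma A_\alpha(\theta_0)\to0$, while $\gamma R_\alpha'(\theta)(\theta-\theta_0)=\gamma Mw(-M)\to Ke^{-K}$. Thus $\Lambda(K)$ cannot be decreased.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slqc}]
Write $A_0=A_\alpha(\theta_0)$, and suppose that $\Delta:=R_\alpha(\theta)-R_\alpha(\theta_0)>\epsilon$. By Theorem~\ref{thm:oracle},
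\[
\ip{\nabla R_\alpha(\theta)}{\theta-\theta_0}\ge\frac{\Delta-\epsilon_\alpha}{\Lambda(K)}>0.
\]
By~\eqref{eq:basic}, each $q=q_\eta$ satisfies $|q'|\le1$ and $q''\le1/4$. Hence $0\le q(z-4q'(z))\le q(z)-2q'(z)^2$. Together with~\eqref{eq:cond} and Jensen's inequality, this gives
\[
\|\nabla R_\alpha(\theta)\|^2\le d\,\E\big[q'_{\eta(X)}(\ip\theta X)^2\big]\le d\,\min\{1,(\Delta+A_0)/2\}.
\]
The ratio $(\Delta-\epsilon_\alpha)/\sqrt{\min\{1,(\Delta+A_0)/2\}}$ is increasing in $\Delta>\epsilon_\alpha$. Therefore~\eqref{eq:angle} holds with the radius in~\eqref{eq:radius}.

In example~\eqref{eq:tight}, inequality~\eqref{eq:angle} fails for every $\kappa$, and $\Delta/A_0\to e^K-1$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
By~\eqref{eq:wk} and~\eqref{eq:factor},
\[
\frac{d}{dz}\,\frac{q_\eta(\alpha z)}\alpha=q_\eta'(\alpha z)=\frac{(1-\eta)e^{z/2}-\eta e^{-z/2}}{\big(2\cosh(\alpha z/2)\big)^{2-1/\alpha}}.
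\]
The numerator does not depend on $\alpha$ and has the sign of $z-z^*$, where $z^*=\log\frac\eta{1-\eta}\in[-\infty,\infty]$. Hence $q_\eta(\alpha z)/\alpha$ is the integral of the absolute value of this fraction over the interval between $z^*$ and $z$. The denominator is non-decreasing in $\alpha$, so the integral is non-increasing in $\alpha$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\beta=1/\alpha_0-1/\alpha$ and $\rho_0=\epsilon_0/\kappa_0$. We have $-S(-z)^2/2\le\partial_\gamma\ell(z)\le0$ and $|\partial_\gamma w(z)|\le\sigma(-z)S(-z)$. Integrating in $\gamma$, as in~\cite[Lemma~2]{source}, gives
\begin{gather*}
R_\alpha(\theta)-R_\alpha(\theta_0)\le R_{\alpha_0}(\theta)-R_{\alpha_0}(\theta_0)+L_d(\theta_0)\beta,\\
D:=\|\nabla R_\alpha(\theta)-\nabla R_{\alpha_0}(\theta)\|\le J_d(\theta)\beta.
\end{gather*}
The first inequality settles the case in which Condition~1 holds for $R_{\alpha_0}$. Otherwise $G:=\|\nabla R_{\alpha_0}(\theta)\|>0$ and $D\le\lambda\rho_0G/(\rho_0+2r)<G$, so $\nabla R_\alpha(\theta)\ne0$. For $\theta'\in\Ball(\theta_0,\rho)$, inequality~\eqref{eq:angle} yields
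\[
\ip{\nabla R_\alpha(\theta)}{\theta-\theta'}\ge(\rho_0-\rho)G-(2r+\rho)D.
\]
The right-hand side is positive at $\rho=(1-\lambda)\rho_0$, and hence also for some larger $\rho$.
\end{proof}

To see that a first-order increase in $\epsilon$ is necessary, take $d=1$, $r=3$, $X\equiv1$, $\mathbb P[Y=1]=3/4$, $\theta=0$, $\theta_0=\log9$, and $\alpha_0=1$. Let $\epsilon_0=R_1(0)-R_1(\theta_0)\approx0.038$ and $\epsilon_0/\kappa_0=3$. Then $|R_\alpha'(0)|\ge1/8$ for all $\alpha\ge1$. For small $\lambda$, Condition~2 fails because $3(1-\lambda)>|\theta-\theta_0|$. The derivative of $R_\alpha(0)-R_\alpha(\theta_0)$ in $\gamma$ at $\gamma=0$ is at least $\frac18\log^210-\frac12\log^22>0$. Hence Condition~1 fails at $\alpha_\lambda$ for any accuracy of the form $\epsilon_0+O(\lambda^2)$.

\subsection{Sharp Distribution-Free SLQC Parameters}

Let $\gamma>0$. By~\eqref{eq:wk}, $k$ is increasing and vanishes at $-a$. Thus $w$ is strictly increasing on $(-\infty,-a]$ and strictly decreasing on $[-a,\infty)$.

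\begin{proof}[Proof of Proposition~\ref{prop:onset}]
The condition $\alpha\le(1-e^{-B})^{-1}$ means $\gamma\le e^{-B}$. In this case $k\ge0$ on $[-B,B]$, so $R_\alpha$ is convex on $\Ball(r)$.

Otherwise $0\le a<B$. The integral $\int_{t_0}^B\big(w(-t)/w(-t_0)-1\big)dt$ is negative for $t_0=a$. By continuity, it is negative for some $t_0\in(-B,a)$, which we now fix. For $h\in(0,1]$, give the points $(\one,-1)$ and $(h\one,+1)$ masses $\tau/w(-t_0)$ and $\tau/(hw(ht_0))$, where $\tau$ normalizes the total. Then $R_\alpha(\theta)=\tau F(\ip\theta\one)$, where
\[
F'(t)=\frac{w(-t)}{w(-t_0)}-\frac{w(ht)}{w(ht_0)},\qquad F'(t_0)=0,\qquad F''(t_0)=k(-t_0)+hk(ht_0).
\]
We have $k(-t_0)>0$, and the second fraction tends to $1$ uniformly on $[-B,B]$ as $h\to0$. For small $h$, it follows that $F''(t_0)>0$ and $F(B)<F(t_0)$. The point $t_0\one/d$ is the required local minimizer.
\end{proof}

\subsubsection{The Loss Near Its Inflection Point}

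For $\gamma>0$, put $\omega(t)=w(-a-t)$ and $\varphi(t)=t-1+e^{-t}$. Note that $1/4\le w(0)\le\omega(0)\le1$. For $t\ge0$, the inequalities $\frac{2-t}{2+t}\le e^{-t}\le\frac1{1+t}$ give
\begin{equation}\label{eq:phi}
\frac{t^2}{2+t}\le\varphi(t)\le\frac{t^2}{1+t}.
\end{equation}

\begin{lemma}\label{lem:omega}
For $\gamma>0$ and $t\ge0$,
\[
\frac{\gamma\varphi(t)}{1+\gamma}\le\log\frac{\omega(0)}{\omega(t)}\le\gamma\varphi(t),\qquad\omega(-t)\le\omega(t),\qquad\log\frac{\omega(0)}{\omega(-t)}\le\gamma(e^t-1-t).
\]
\end{lemma}
\begin{proof}
Since $(\log w)'=-k$, we have
\[
\log\frac{\omega(0)}{\omega(t)}=\int_0^t\frac{\gamma(e^s-1)}{e^s+\gamma}\,ds,\qquad\log\frac{\omega(0)}{\omega(-t)}=\int_0^t\frac{\gamma(e^s-1)}{1+\gamma e^s}\,ds.
\]
Now use $e^s\le e^s+\gamma\le(1+\gamma)e^s$ and $1\le1+\gamma e^s\le e^s+\gamma$.
\end{proof}

The next lemma bounds the failure of convexity by a multiple of the loss itself. This is useful because the minimal risk is at most $\log2$, however large $B$ is.

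\begin{lemma}\label{lem:defect}
Let $M>0$, and let $b_M$ and $\Phi_M$ denote $b$ and $\Phi$ with $B$ replaced by $M$. For all $u,v\in[-M,M]$,
\[
\ell(u)-\ell(v)-\ell'(u)(u-v)\le2(3+\gamma M)\,\Phi_M\,\big(\ell(u)+\ell(v)\big).
\]
\end{lemma}
\begin{proof}
The left-hand side equals $H:=\int_u^v(w(t)-w(u))\,dt$. By convexity, $H\le0$ if $\gamma=0$ or $\min\{u,v\}\ge-a$. Otherwise, write $\min\{u,v\}=-a-s$ with $0<s\le b_M$.

If $u\le v$, the integrand is non-positive for $t\ge-a+s$, because there $w(t)\le\omega(-s)\le\omega(s)=w(u)$. If $v<u$, then $H=\int_v^u(w(u)-w(t))\,dt$, and this integrand is non-positive for $t\ge-a$. In both cases, the rest of the interval has length at most $2s$, and on it the integrand is at most $\omega(0)-\omega(s)$. Lemma~\ref{lem:omega} and~\eqref{eq:phi} give
\[
H\le2s\,\gamma\varphi(s)\le\frac{2\gamma s^3}{1+s}\le2(1+a+s)\,\Phi_M.
\]
The last step uses that $s^3/((1+s)(1+a+s))$ is increasing in $s$ and that $a+b_M=M$.

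Put $y=a+s\in[0,M]$. We have $S(y)\ge\log2+y/2\ge(1+y)/2$, and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. Therefore
\[
\ell(u)+\ell(v)\ge\ell(-y)\ge\frac{S(y)}{1+\gamma S(y)}\ge\frac{1+y}{2+\gamma(1+y)}\ge\frac{1+y}{3+\gamma M}.
\]
Combining the two displays proves the lemma.
\end{proof}

Finally, the identity $\Phi=\gamma B\cdot\frac bB\cdot\frac b{1+b}\cdot\frac b{1+B}$ shows that
\begin{equation}\label{eq:Phi}
\Phi\le\gamma B\ \text{ always},\qquad\Phi\ge\frac{\gamma B}{24}\ \text{ if }B\ge1\text{ and }b\ge\frac B2.
\end{equation}

\subsubsection{Admissible Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(a)]
We first note that $\gamma B<1$. Otherwise $B\ge1$ and $a\le\log B\le B/2$, so~\eqref{eq:Phi} would give $\Phi\ge1/24$, contrary to $250\Phi\le1$.

Let $s=\sqrt d\,\epsilon/\kappa$ and $M=B+s$. The assumption on $\kappa$ gives
\[
s\le\frac{\sqrt\epsilon}8\qquad\text{and}\qquad\frac s{1+B}\le\frac\epsilon8.
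\]
Since $b_M\le b+s$ and $(b+s)^3\le4b^3+4s^3$, we have
\[
\Phi_M\le4\Phi+4s^3\le\frac{4\epsilon}{250}+\frac{4\epsilon}{512}\le\frac\epsilon{40}.
\]
As $\gamma M\le2$, it follows that $\delta:=2(3+\gamma M)\Phi_M\le\epsilon/4$.

Next we bound the gradient at a minimizer $\theta^*$. Either it vanishes, or $\|\theta^*\|=r$ and it is a negative multiple of $\theta^*$. In both cases, with $V=Y\ip{\theta^*}X$,
\[
r\|\nabla R_\alpha(\theta^*)\|=-\ip{\nabla R_\alpha(\theta^*)}{\theta^*}=\E[w(V)V]\le\max_{0\le v\le B}\frac v{1+e^v}\le\frac B{1+B}.
\]
Thus $\|\nabla R_\alpha(\theta^*)\|\le\sqrt d/(1+B)$. For $\theta'\in\Ball(\theta^*,\epsilon/\kappa)$, Taylor's theorem and $\ell''\le1/4$ now give
\[
R_\alpha(\theta')\le R_\alpha(\theta^*)+\frac s{1+B}+\frac{s^2}8\le R_\alpha(\theta^*)+\frac\epsilon4\le\log2+\frac14<1.
\]

Suppose that $\theta\in\Ball(r)$ violates Condition~1. Then $\Delta:=R_\alpha(\theta)-R_\alpha(\theta')>3\epsilon/4$. The margins of $\theta$ and $\theta'$ lie in $[-M,M]$, so taking expectations in Lemma~\ref{lem:defect} yields
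\[
\ip{\nabla R_\alpha(\theta)}{\theta-\theta'}\ge\Delta-\delta\big(\Delta+2R_\alpha(\theta')\big)\ge\frac34\cdot\frac{3\epsilon}4-\frac\epsilon2>0.
\]
This holds for every $\theta'\in\Ball(\theta^*,\epsilon/\kappa)$, which establishes Condition~2.
\end{proof}

\subsubsection{Lower Bounds}

We need two feature vectors whose margins can be prescribed independently near the inflection point.

\begin{lemma}\label{lem:cube}
If $b\ge4B/(3d)$, then there are $x_1,x_2\in[0,1]^d$ such that every point of $[a-b/4,a+b/4]^2$ equals $(\ip\theta{x_1},\ip\theta{x_2})$ for some $\theta\in\Ball(r)$.
\end{lemma}
\begin{proof}
Let $\nu=db/B\in[4/3,d]$ and $j=\lceil\nu/4\rceil$. Then $d\ge2$, $2j\le d$, and $\nu/4\le j\le3\nu/4$. Hence $D:=Bj/d\in[b/4,3b/4]$.

Choose disjoint sets $I_1,I_2$ of $j$ coordinates each, and let $I_0$ consist of the remaining coordinates. For $i=1,2$, let $x_i$ be the indicator vector of $I_0\cup I_i$. Given $y_0,y_1,y_2\in[-1,1]$, let $\theta$ equal $ry_i/\sqrt d$ on $I_i$. Then $\theta\in\Ball(r)$ and
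\[
\ip\theta{x_i}=(B-2D)y_0+Dy_i,\qquad i=1,2.
\]
Choose $y_0$ so that the first term equals $\min\{a,B-2D\}$. Its distance from $a$ is $\max\{0,2D-b\}\le D-b/4$. Varying $y_1$ and $y_2$ therefore covers the square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(b)]
Let $T=\min\{b/4,1/\gamma\}$. Set $s=\log4$ if $b\ge20$ and $\gamma B\le1/8$, and set $s=0$ otherwise. In the former case, $\gamma\le1/160$ and $T=b/4\ge5$. Define
\[
m=a+T,\qquad n=a-s,\qquad\mu=\frac{m+n}2\in(0,B],\qquad h=\frac1{1+\mu}.
\]
Take $x_1,x_2$ from Lemma~\ref{lem:cube}, and let $x_0=h(x_1+x_2)/2\in[0,1]^d$. Give the points $(x_1,-1)$, $(x_2,-1)$, and $(x_0,+1)$ the masses
\[
p_1=\frac\tau{\omega(T)},\qquad p_2=\frac\tau{\omega(-s)},\qquad p_0=\frac{2\tau}{h\,w(h\mu)},
\]
where $\tau$ normalizes the total. Then $R_\alpha(\theta)=F(\ip\theta{x_1},\ip\theta{x_2})$, where
\[
F(z_1,z_2)=p_1\ell(-z_1)+p_2\ell(-z_2)+p_0\,\ell\big(h(z_1+z_2)/2\big).
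\]
By Lemma~\ref{lem:cube}, both $(m,n)$ and $(n,m)$ are attained on $\Ball(r)$. Let $\hat\theta$ attain $(m,n)$. There each partial derivative of $F$ equals $\tau-\tau=0$, so $\nabla R_\alpha(\hat\theta)=0$.

\noindent\textbf{The gap.} We claim that
\begin{equation}\label{eq:ratio}
\log\frac{\omega(-s)}{\omega(T)}\ge y:=\frac{\gamma T^2}{4(1+T)}.
\end{equation}
For $s=0$, this follows from Lemma~\ref{lem:omega} and~\eqref{eq:phi}. For $s=\log4$, Lemma~\ref{lem:omega} bounds the left-hand side from below by $0.9\gamma(T-1)-2\gamma$, which is at least $\gamma T/4\ge y$ because $T\ge5$.

Since $\gamma T\le1$, we have $y\le1/4$ and $\omega(-s)\ge\omega(T)\ge\omega(0)/e>1/11$. Also $w(h\mu)>1/6$ by~\eqref{eq:basic}. Hence $1/\tau\le22+12(1+\mu)\le34(1+\mu)$. Using~\eqref{eq:ratio}, the bound $\omega\ge\omega(T)$ on $[0,T]$, and $1-e^{-y}\ge4y/5$, we obtain
\[
F(m,n)-F(n,m)=(p_1-p_2)\int_{-s}^T\omega(t)\,dt\ge\tau T(1-e^{-y})\ge\frac{\gamma T^3}{170(1+T)(1+\mu)}.
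\]
If $T=b/4$, this is at least $\Phi/10880$. If $T=1/\gamma$, then $T\ge1$ and $\mu\le\log T+T/2\le T$, so it is at least $1/680$. Both SLQC conditions therefore fail at $\hat\theta$ when $\epsilon<\min\{\Phi,1\}/11000$.

\noindent\textbf{Local minimality.} Suppose that $s=\log4$. The Hessian of $F/\tau$ at $(m,n)$ is the quadratic form
\[
Q(\xi)=k(-m)\xi_1^2+k(-n)\xi_2^2+\frac h2k(h\mu)(\xi_1+\xi_2)^2.
\]
By~\eqref{eq:wk}, $k(-m)>-\gamma$ and $k(-n)=3\gamma/(1+4\gamma)\ge2\gamma$. Since $\mu\ge a>1$, we have $k(h\mu)\ge k(1/2)>1/2$. Moreover, $1/h\le1+a+b/8\le B$. The last coefficient of $Q$ is thus at least $1/(4B)\ge2\gamma$. Consequently,
\[
Q(\xi)\ge\big(k(-m)+\gamma\big)\xi_1^2+\gamma(\xi_1+2\xi_2)^2,
\]
which is positive definite. Hence $(m,n)$ is a strict local minimizer of $F$, and $\hat\theta$ is a local minimizer of $R_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(c)]
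Suppose that $(\epsilon,\kappa)$ is admissible. By~\eqref{eq:angle}, every $\theta\in\Ball(r)$ with $R_\alpha(\theta)-R_\alpha(\theta^*)>\epsilon$ satisfies $\|\theta-\theta^*\|\ge\epsilon/\kappa$. We apply this to two distributions.

First, let $X\equiv\one/B$ and $Y\equiv1$. The minimizer is $\theta^*=r\one/\sqrt d$, with margin $1$. Since $w>1/6$ on $[0,1]$, the risk at $(1-6\epsilon)\theta^*$ exceeds the minimum by more than $\epsilon$. Thus $\epsilon/\kappa\le6\epsilon r$, which gives $6\kappa\ge\sqrt d/(1+B)$.

Second, let $X\equiv\one$ and let $Y$ be uniform. By~\eqref{eq:factor}, $\theta^*=0$ is a minimizer, and $R_\alpha(\theta)-R_\alpha(0)=q_{1/2}(\ip\theta\one)$. For $t\in(0,1]$ and $\alpha\le2$,
\[
q_{1/2}'(t)=\frac12w(-t)(1-e^{-t/\alpha})>\frac12\cdot\frac3{16}\cdot\frac t3=\frac t{32},
\]
so $q_{1/2}(t)>t^2/64$. The point $8\sqrt\epsilon\,\one/d$ lies in $\Ball(r)$, and its risk exceeds the minimum by more than $\epsilon$. Thus $\epsilon/\kappa\le8\sqrt{\epsilon/d}$, which gives $8\kappa\ge\sqrt{\epsilon d}$.

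Adding the two bounds yields $14\kappa\ge\kappa_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zone}]
Take $C=10^6$ and $c=1/C$. Since $B\ge1$, we have $\kappa_*\le1/r+\sqrt{\epsilon d}\le2\kappa_*$. The first claim follows from Theorem~\ref{thm:worst}(a), because $\Phi\le\gamma B\le(\alpha-1)B$.

Suppose that $\alpha-1\ge C\epsilon/B$. As $C\epsilon/B\le1$, we obtain $\gamma\ge C\epsilon/(2B)\ge e^{-B/3}$. Hence $b\ge2B/3\ge4B/(3d)$, and~\eqref{eq:Phi} gives $\Phi\ge C\epsilon/48$. Therefore $\min\{\Phi,1\}>11000\epsilon$, and Theorem~\ref{thm:worst}(b) rules out every $\kappa$.

If instead $\alpha-1<C\epsilon/B$, then $\alpha\le2$, and Theorem~\ref{thm:worst}(c) rules out $\kappa\le c(1/r+\sqrt{\epsilon d})$.
\end{proof}

\end{document}
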